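# MINIMAX VARIANCE FOR LINEAR REGRESSION UNDER A SMALL PROPORTION OF ARBITRARY GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

Section 1 poses Huber's minimax variance problem for linear regression over a full gross error neighbourhood, where the contamination may be asymmetric and may contain arbitrary leverage points. The model has normal errors and a design of bounded leverage. The proportion $\varepsilon$ of contamination is fixed, and is at most a constant depending on the dimension and the leverage bound. Section 2 gives a lower bound based on a finite-dimensional family of least favourable distributions. In Section 3 an inequality is proved for a location score which chooses its own corners. Section 4 uses this score to construct a linearly equivariant regression functional which is uniformly Fréchet differentiable on the neighbourhoods. In Section 5 it is shown that, for any $\delta>0$, the functional can be tuned to come within a factor $1+\delta$ of the lower bound. It does so simultaneously for all such designs, scales and values of $\varepsilon$, and for every monotone homogeneous criterion of the covariance matrix. This determines the minimax values exactly.

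*AMS subject classifications.* 62F35, 62J05.

*Key words and phrases.* Minimax variance, asymmetric contamination, leverage points, linear equivariance, Fréchet differentiability.

## 1. Introduction.

1.1. *Contents.* Subsection 1.2 states the problem and the result. Subsections 1.3 and 1.4 discuss earlier work and the idea of the construction. The lower bound of Section 2 follows classical lines, and the rest of the paper shows that it is sharp. The main step is the one-dimensional Theorem 3.1. The main results are Theorems 4.1, 5.1 and 5.2.

1.2. *Huber's variance problem.* Huber (1964) found the location estimator whose largest asymptotic variance over the *symmetric* distributions in a neighbourhood of the normal is smallest. Davies (1993, subsection 1.2) stated the problem for a full neighbourhood and for all equivariant functionals, and described its extension beyond location as intractable. He further asked that a regression functional be linearly equivariant and Fréchet differentiable in a weak metric, with uniformly bounded influence throughout the neighbourhood. We solve the regression problem, with these requirements, for small gross error neighbourhoods.

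A *model* $Q_0$ is the distribution of $(x,y)\in\mathbb R^{k+1}$, where $x$ has distribution $Q_d$ and, given $x$, $y$ is $\mathfrak N(x^T\beta,\sigma^2)$ with $\sigma>0$. Let $\mathfrak M_\ell$ be the class of models for which $\Sigma=\int xx^T\,dQ_d$ is nonsingular and

$$x^T\Sigma^{-1}x\le \ell^2\qquad Q_d\text{-a.e.}\tag{1.1}$$

Every nonsingular design with bounded support satisfies (1.1) for some $\ell$. The neighbourhood is

$$\mathcal N_\varepsilon(Q_0)=\{(1-\varepsilon)Q_0+\varepsilon H:\ H\text{ any distribution on }\mathbb R^{k+1}\}.$$

Let $\hat Q_n$ be the empirical distribution of $n$ independent observations from $Q$. We call $T$ asymptotically normal at $Q$ if $\sqrt n\,(T(\hat Q_n)-T(Q))$ converges in law to some $\mathfrak N(0,A(T,Q))$.

A *criterion* is a real function $\Lambda$ on the nonnegative definite matrices which is nondecreasing in the usual matrix order and satisfies $\Lambda(cA)=c\Lambda(A)$ for $c>0$. Examples are the variance of a contrast, the trace, the largest eigenvalue and $(\det A)^{1/k}$. The problem is to minimize $\sup_Q\Lambda(A(T,Q))$.

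Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $0<u\le\infty$ put

$$\gamma(u)=2\Phi(u)-1,\qquad R(u)=\varphi(u)/u-\bar\Phi(u).$$

For a $k\times k$ matrix $B\ge0$ put $\kappa_B(x)=(x^TBx)^{-1/2}$ and

$$J_B=\frac{1-\varepsilon}{\sigma^2}\int xx^T\gamma(\kappa_B(x))\,dQ_d,\qquad \mathcal B_\varepsilon=\Big\{B\ge0:\ 2(1-\varepsilon)\int R(\kappa_B(x))\,dQ_d=\varepsilon\Big\}.\tag{1.2}$$

We prove that there is an $\varepsilon_0=\varepsilon_0(k,\ell)>0$ such that, for $Q_0\in\mathfrak M_\ell$, $0\le\varepsilon\le\varepsilon_0$ and every criterion,

$$\inf_T\ \sup_{Q\in\mathcal N_\varepsilon(Q_0)}\Lambda(A(T,Q))=\sup_{B\in\mathcal B_\varepsilon}\Lambda(J_B^{-1}).\tag{1.3}$$

The infimum is over all regression equivariant functionals which are asymptotically normal at each point of the neighbourhood. For $k=1$ and $x\equiv1$ the right-hand side is Huber's value.

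The competitors in (1.3) may depend on $\Lambda$, $\varepsilon$, $\sigma$ and $Q_d$. We show that this knowledge is not needed. Given $k$, $\ell$ and $\delta>0$, a *single* linearly equivariant functional comes within a factor $1+\delta$ of (1.3) in all these problems at once. It is uniformly Fréchet differentiable on the neighbourhoods. The case $\varepsilon=0$ shows that it is also nearly efficient at the model.

Neither the factor $1+\delta$ nor the dependence of $\varepsilon_0$ on $\ell$ can be removed from this statement (subsection 5.3). We give no numerical value for $\varepsilon_0$. We do not treat unbounded model designs or neighbourhoods defined by a metric.

1.3. *Earlier work.* For location, Huber (1981, Section 4.9) and Collins (1986) studied the largest variance of particular estimators under asymmetric contamination. Collins (1976) used redescending scores to remove the effect of asymmetric tails, a device we borrow in subsection 4.1. Fraiman, Yohai and Zamar (2001) optimized functions of bias and variance over full neighbourhoods, within the class of location M-estimators.

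For regression, the optimality theory of Hampel (1978), Krasker (1980) and Krasker and Welsch (1982) concerns the influence function at the model. Rieder (1994) treats neighbourhoods which shrink with the sample size. The solutions depend on the criterion, and Ruppert (1985) showed that a bounded influence estimator which is best in the matrix order need not exist. Huber (1983) related these estimators to contamination placed selectively at leverage points. The distributions of Section 2 are of this kind, and their scores have the Hampel–Krasker form.

Uniform asymptotic normality without symmetry was established for location by Davies (1998) and Salibian-Barrera and Zamar (2004). Omelka and Salibián-Barrera (2010) established it for S- and MM-estimators of regression. These papers do not address minimax variance.

Choosing the score from the data goes back to Jaeckel (1971), Stone (1975) and Bickel (1982). Gervini and Yohai (2002) obtain efficiency at the model by comparing the tail of the residuals with a reference tail. We also compare tails, with a different reference curve.

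1.4. *The idea of the construction.* Asymmetric contamination increases the variance of an M-functional in two ways. It moves the functional away from the centre of the model. It also brings the influence functions of the auxiliary scale and dispersion functionals into play, a point made by Davies (1993, subsection 2.4). Both losses are of second order in the asymmetry.

We let the corners of Huber's score adapt, separately for the two tails and for each small cell of the design space. The least information is a strictly convex function of the contamination in each tail, so any imbalance produces a gain, again of second order. For small $\varepsilon$ the gain exceeds the losses.

Estimating the corners would ordinarily add further terms to the variance. We avoid this by truncating the tail *probabilities* at a fixed curve. The corners are then the points where the tails meet the curve, and a change in them has no first order effect.

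1.5. *Notation.* A functional $T$ is *linearly equivariant* if the map $(x,y)\mapsto(\Gamma x,\lambda y+x^Tb)$, with $\Gamma$ nonsingular and $\lambda\ne0$, preserves its domain and takes $T$ to $\Gamma^{-T}(\lambda T+b)$. It is *regression equivariant* if this holds for $\Gamma=I_k$ and $\lambda=1$. These maps preserve $\mathfrak M_\ell$. They take any model to a *standard* one, for which $(\beta,\sigma,\Sigma)=(0,1,I_k)$ and $\|x\|\le\ell$.

We use the linearly invariant metric

$$d(Q,Q')=\sup_E|Q(E)-Q'(E)|,$$

where $E$ runs through the intersections of at most $2k+2$ open or closed half-spaces of $\mathbb R^{k+1}$. This is a weak metric in the sense of Davies (1993). The sets form a Vapnik–Červonenkis class, so

$$\sup_Q\mathbb E\,d(\hat Q_n,Q)^2=O(1/n)\tag{1.4}$$

[van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1].

Let $\Pi$ be a parallelepiped in $\mathbb R^k$ and let $h$ be smooth on $\Pi\times\mathbb R$. Suppose that $h$ and its derivatives are bounded, and that the derivatives involving $y$ are dominated by integrable functions of $y$. Repeated integration expresses $h1_{\Pi\times\mathbb R}$ as a signed mixture of indicators of boxes. Hence

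$$\Big|\int_{\Pi\times\mathbb R}h\,d(Q-Q')\Big|\le c\,d(Q,Q'),\tag{1.5}$$

where $c$ depends only on $\Pi$ and the bounds on the derivatives up to order $k+1$.

The construction has one tuning constant $\tau>0$. Constants denoted by $C$, or implied by $O(\cdot)$, depend at most on $k$, $\ell$ and certain fixed auxiliary functions. They never depend on $\tau$ or $\varepsilon$.

## 2. Least favourable distributions.

2.1. *Definition.* Let $\varphi_\kappa(r)=\varphi(r)$ for $|r|\le\kappa$, and $\varphi_\kappa(r)=\varphi(\kappa)e^{-\kappa(|r|-\kappa)}$ otherwise. This is Huber's least favourable density before normalization. We have

$$\varphi_\kappa\ge\varphi,\qquad\int\varphi_\kappa=1+2R(\kappa),\qquad\int(\varphi_\kappa')^2/\varphi_\kappa=\gamma(\kappa).$$

For $B\in\mathcal B_\varepsilon$ define

$$Q_B(dx,dy)=\frac{1-\varepsilon}{\sigma}\,\varphi_{\kappa_B(x)}\Big(\frac{y-x^T\beta}{\sigma}\Big)\,dy\,Q_d(dx).$$

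By (1.2) this is a probability measure, and it belongs to $\mathcal N_\varepsilon(Q_0)$.

Since $R'(u)=-\varphi(u)/u^2$, the minimum in

$$\rho(t)=\min_{0<u\le\infty}\{t^2\gamma(u)+2R(u)\},\qquad t\ge0,\tag{2.1}$$

is attained at $u=1/t$. Also $0\le\rho(t)\le t^2$, and $\rho$ is a Lipschitz function of $t^2$ with constant 1. On comparing $u=\kappa_B(x)$ with $u=\kappa_{B'}(x)$ in (2.1), with $t^2=x^TBx$, and integrating, we obtain

$$\operatorname{tr}(BJ_B)\le\operatorname{tr}(BJ_{B'}),\qquad B,B'\in\mathcal B_\varepsilon.\tag{2.2}$$

2.2. *The lower bound.*

THEOREM 2.1. *If $T$ is regression equivariant and asymptotically normal at $Q_B$, $B\in\mathcal B_\varepsilon$, then $A(T,Q_B)\ge J_B^{-1}$.*

PROOF. The images of $Q_B$ under $y\mapsto y+x^Tb$ form a family which is differentiable in quadratic mean, with nonsingular information $J_B$. The statistic $T(\hat Q_n)-T(Q_B)$ estimates $b$, and by equivariance the law of its error does not depend on $b$. It is therefore regular. By Hájek's convolution theorem [van der Vaart (1998), Theorem 8.8], its limit law is the convolution of $\mathfrak N(0,J_B^{-1})$ with some distribution. □

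## 3. A location score which chooses its own corners.

3.1. *Definition.* For $u\ge1$ let

$$\alpha(u)=\frac{\varphi(u)/u}{1+2R(u)}.$$

This is the probability to the right of $u$ under Huber's distribution with corner $u$. Direct calculation gives, for $u\ge1$,

$$\alpha<\tfrac14,\qquad\bar\Phi=\alpha-(1-2\alpha)R,\qquad-\alpha'=u\alpha+\alpha(1-2\alpha)/u.\tag{3.1}$$

We fix a smooth nonincreasing extension of $\alpha$ to $[0,\infty)$ with $\alpha>\bar\Phi$ everywhere. We shall often use the fact that $u^3R(u)/\varphi(u)$ is bounded away from 0 and $\infty$ for $u\ge1$.

Let $g$ be smooth and convex, with $g(z)=0$ for $z\le\tau$ and $g'(z)=1$ for $z\ge2\tau$. For a distribution $P$ on $\mathbb R$ with a continuous density, put $S_+(u)=P((u,\infty))$, $S_-(u)=P((-\infty,-u))$ and

$$\Psi(P)=\int_0^\infty\{g(\alpha-S_-)-g(\alpha-S_+)\}\,du.\tag{3.2}$$

As $\tau\to0$ this tends to $\int\{\min(S_+,\alpha)-\min(S_-,\alpha)\}\,du$, which is the mean of $P$ with both tails truncated at $\alpha$.

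Put $w_\pm=g'(\alpha-S_\pm)\in[0,1]$. The derivative of $\Psi$ at $P$ in the direction $P'-P$ is $\int\psi\,d(P'-P)$, where

$$\psi(\pm u)=\pm\int_0^uw_\pm(v)\,dv,\qquad u\ge0.$$

LEMMA 3.1. *For every such $P$ and $\tau\le1/2$,*

$$|\Psi(P)|\le\int_0^\infty\min(|S_+-S_-|,\alpha)\,du,\qquad\int\psi^2\,dP\le4\int_0^\infty u\alpha\,du,\tag{3.3}$$

$$\int(2\psi'-\psi^2)\,dP\ge2\sum_\pm\Big\{\int_0^\infty w_\pm(|\alpha'|-uS_\pm)\,du-g(\alpha(0)-S_\pm(0))\Big\},\tag{3.4}$$

$$\begin{aligned}\int r\psi'(r)\,dP&=\Psi(P)+\int_0^\infty(w_+-w_-)u|\alpha'|\,du,\\ \int\psi\,dP&=\Psi(P)+\int_0^\infty(w_+-w_-)\alpha\,du+O(\tau^{3/4}).\end{aligned}\tag{3.5}$$

PROOF. The bound on $\Psi$ holds because $0\le g'\le1$ and $0\le g(\alpha-S_\pm)\le\alpha$. Since $|\psi(r)|\le|r|$,

$$\int\psi^2\,dP\le\sum_\pm\int_0^\infty2uw_\pm S_\pm\,du.$$

As $S_\pm<\alpha$ wherever $w_\pm>0$, (3.3) follows. Next,

$$w_\pm|S_\pm'|=w_\pm|\alpha'|+\frac d{du}g(\alpha-S_\pm).$$

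Integrating this gives (3.4). Multiplying it by $u$ and integrating by parts gives the first line of (3.5).

Finally, $\int\psi\,dP=\int(w_+S_+-w_-S_-)\,du$. The difference $w_\pm\cdot(\alpha-S_\pm)-g(\alpha-S_\pm)$ lies in $[0,2\tau]$. It vanishes outside $\{\alpha>\tau\}$, an interval of length $O(\sqrt{\log(1/\tau)})$. This gives the second line. □

3.2. *The main inequality.* Part (i) of the next theorem says that $\psi$ achieves the least information with a surplus $G$. The other parts say that the surplus controls all the effects of asymmetry.

THEOREM 3.1. *Let $K\ge2$. There are positive constants $e_0,\eta_0,t_0,C$, depending only on $K$ and $\alpha$, with the following property. Suppose that*

$$0\le t\le t_0,\qquad\max(\tau,\theta^2,|s-1|)\le\eta\le\eta_0,\qquad P=(1-e)F+eH,\quad0\le e\le1,$$

*where $H$ has a continuous density and $F$ is a mixture of distributions $\mathfrak N(\theta',s^2)$ with $|\theta'-\theta|\le\eta$. Then there is a $G\ge0$ such that:*

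(i) $t^2\int(2\psi'-\psi^2)\,dP\ge(1-e)\rho(t)-e+G-C(t^2\eta+\tau)$;

(ii) $eH([-K,K])\le C(G+\eta^{3/2})$;

(iii) $|\Psi(P)-\theta|\le|\theta|/2+C(G^{1/2}+\eta^{3/4})$;

(iv) $\Psi(P)^2+(\int\psi\,dP)^2+(\int r\psi'\,dP)^2\le C(G+\eta)$;

(v) *if $e>e_0$ then $G=e_0/2$, and if $e\le e_0$ then $\psi(r)=r$ on $[-K,K]$ and $P([-K,K])\ge1/2$.*

PROOF. Suppose first that $e>e_0$. By (3.3) and $\rho(t)\le t^2$, (i) holds with $G=e_0/2$ if $t_0$ is small in terms of $e_0$. The left-hand sides of (ii)–(iv) are bounded, by Lemma 3.1, so these hold too.

Now let $e\le e_0$ and put $p=1-e$. The constants below do not depend on $e_0,\eta_0,t_0$, provided these are small.

*Step 1: the corners.* Let $F_\pm$ be the tail functions of $F$, and let $f_\pm=-F_\pm'$. Taylor expansion gives, for $u\ge0$,

$$F_\pm=\bar\Phi\pm\theta\varphi+O(\eta e^{-u^2/4}),\qquad f_\pm=\varphi\pm\theta u\varphi+O(\eta e^{-u^2/4}).\tag{3.6}$$

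Put

$$e_\pm=eH(\{\pm r>0\})+2\tau,\qquad\nu=e_+-e_-,\qquad\bar S_\pm=pF_\pm+e_\pm.$$

Then

$$\bar S_\pm(u)-S_\pm(u)=2\tau+eH(\{0<\pm r\le u\})\in[2\tau,e_\pm].\tag{3.7}$$

Let $\kappa_\pm$ be the first point at which $\bar S_\pm=\alpha$, and let $\kappa_0=\min(\kappa_+,\kappa_-)$. These points exist because $\bar S_\pm(0)<\alpha(0)$ and $\bar S_\pm\ge2\tau$. Since $\alpha>\bar\Phi$, we can make $\kappa_0$ as large as we wish by taking $e_0$ and $\eta_0$ small. By (3.7), $w_\pm=1$ on $[0,\kappa_\pm]$. This proves (v).

Write $z_\pm=e_\pm/p$ and $\hat z_\pm=R(\kappa_\pm)$. By (3.1), the equation $\bar S_\pm=\alpha$ at $\kappa_\pm$ reads

$$p(1-2\alpha)(z_\pm-\hat z_\pm)=-(\pm\nu+4\tau)\alpha-p(F_\pm-\bar\Phi).$$

Hence

$$|z_\pm-\hat z_\pm|\le C\{(|\theta|+|\nu|)\varphi(\kappa_\pm)+\eta\exp(-\kappa_\pm^2/4)\}.\tag{3.8}$$

*Step 2: the gain from convexity.* Define $i$ on $[0,R(1)]$ by $i(R(u))=\gamma(u)/2$. Then $i'(R(u))=-u^2$ and $i''(R(u))=2u^3/\varphi(u)$. Thus $zi''(z)$ is bounded away from 0 and $\infty$. Put

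$$D_\pm=t^2i(z_\pm)+z_\pm-\rho(t)/2,\qquad D=D_++D_-.$$

By (2.1), the function $t^2i(z)+z$ has minimum $\rho(t)/2$ at $z_*=R(1/t)$, so $D_\pm\ge0$.

Let $z_1=R(1/(2t))/2$. For small $t_0$ we have $2R(1/(\sqrt2t))\le z_1\le t^4$. The derivative of $t^2i(z)+z$ is at least $1/2$ for $z\ge R(1/(\sqrt2t))$. This and the lower bound on $i''$ give

$$D_\pm\ge\frac{z_\pm}4\quad\text{if }z_\pm\ge z_1,\qquad\quad D_\pm\ge\frac{t^2(z_\pm-z_*)^2}{C\max(z_\pm,z_*)}\quad\text{if }z_\pm<z_1.\tag{3.9}$$

For $t=0$ only the first case occurs. We use the elementary inequalities

$$\tfrac34|a-b|\le\max(a,b)^{1/4}|a^{3/4}-b^{3/4}|\le|a-b|,\qquad a,b\ge0.\tag{3.10}$$

In both cases of (3.9) they give $(z_\pm^{3/4}-z_*^{3/4})^2\le CD_\pm$. Since $e_\pm\le\alpha(\kappa_\pm)\le\alpha(\kappa_0)$, it follows that

$$|z_+^{3/4}-z_-^{3/4}|+\kappa_0|\nu|\le CD^{1/2}.\tag{3.11}$$

*Step 3: proof of* (i). Put

$$X_\pm=\int_0^{\kappa_\pm}2u(\bar S_\pm-S_\pm)\,du+2\int_{\kappa_\pm}^\infty w_\pm(|\alpha'|-uS_\pm)\,du.$$

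By (3.1),

$$|\alpha'|-uS_\pm\ge\varphi(u)/(Cu^2)\qquad\text{wherever }u\ge1\text{ and }w_\pm>0,\tag{3.12}$$

so both terms of $X_\pm$ are nonnegative. In (3.4) we use $w_\pm=1$ on $[0,\kappa_\pm]$, $\alpha(\kappa_\pm)=\bar S_\pm(\kappa_\pm)$, and $g(z)\le z$ for $z\ge0$. The result is

$$\int(2\psi'-\psi^2)\,dP\ge\sum_\pm\Big\{2p\int_0^{\kappa_\pm}(f_\pm-uF_\pm-uz_\pm)\,du+X_\pm\Big\}-8\tau.$$

The terms in $\theta$ cancel in $f_\pm-uF_\pm$, which by (3.6) equals $uR+O(\eta(1+u)e^{-u^2/4})$. Also $\int_0^\kappa2uR\,du=\kappa^2R(\kappa)+\gamma(\kappa)/2$. Therefore

$$\int(2\psi'-\psi^2)\,dP\ge\sum_\pm\{p\,i(z_\pm)-pL_\pm+X_\pm\}-C\eta,\tag{3.13}$$

where $L_\pm=i(z_\pm)-i(\hat z_\pm)-i'(\hat z_\pm)(z_\pm-\hat z_\pm)$.

We have two bounds for this error:

$$L_\pm\le C(z_\pm-\hat z_\pm)^2/\hat z_\pm,\qquad L_\pm\le C\kappa_\pm^2|z_\pm-\hat z_\pm|.$$

The first follows from $i''(z)\le C/z$ and $a\log(a/b)-a+b\le(a-b)^2/b$. The second follows from the first if $z_\pm\le\hat z_\pm$, and from $i'\le0$ otherwise.

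Use the first bound if the first term in (3.8) is the larger, and the second if not. Together with (3.11) this gives $L_\pm\le C(\eta+D)$. Multiply (3.13) by $t^2$ and note that $e=p(z_++z_-)-4\tau$. For small $t_0$ we obtain (i) with

$$G=D/2+t^2(X_++X_-).$$

*Step 4: proof of* (ii). Put $\mu_\pm=eH(\{0<\pm r\le K\})$ and

$$Y_\pm=\int_0^{\kappa_\pm}(\bar S_\pm-S_\pm)\,du+\int_{\kappa_\pm}^\infty w_\pm u\varphi\,du.$$

We prove the stronger statement

$$\mu_\pm+Y_\pm^2\le C(G+\eta^{3/2}),\tag{3.14}$$

omitting the subscript $\pm$. Each term of $Y$ is at most $\varphi(\kappa)$, so $Y^2\le C\hat z$. Also $\mu\le z$. There are three cases.

If $\hat z>2z$, then (3.8) gives either $\kappa^{-3}\le C(|\theta|+|\nu|)$ or $\hat z\le C\eta\hat z^{1/3}$. As $\hat z\le C\kappa^{-9}$, both imply $\hat z\le C(\eta^{3/2}+D)$, and (3.14) follows.

If $\hat z\le2z$ and $z\ge z_1$, then $\mu+Y^2\le Cz\le CD$ by (3.9).

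If $\hat z\le2z$ and $z<z_1$, then $\kappa>1/(2t)\ge2K$. By (3.7), $X\ge(\kappa^2-K^2)\mu$, and so $\mu\le Ct^2X$. Any function $h$ with $0\le h\le z$ satisfies $(\int_0^\kappa h\,du)^2\le z\int_0^\kappa2uh\,du$. Apply this to the first term of $Y$, and apply (3.12) and the Cauchy–Schwarz inequality to the second. This gives

$$Y^2\le CX\Big(z+\int_\kappa^\infty u^4\varphi\,du\Big)\le CX(z+\hat z^{1/2})\le Ct^2X.$$

This proves (3.14).

*Step 5: proof of* (iii) *and* (iv). Let $W$ be the integral of $u\varphi(u)$ over the interval between $\kappa_-$ and $\kappa_+$. Since $u\varphi\le C|(R^{3/4})'|$ for $u\ge1$, we obtain from (3.8), (3.10) and (3.11)

$$W\le C|\hat z_+^{3/4}-\hat z_-^{3/4}|\le C(D^{1/2}+\eta+|\theta|/\kappa_0).\tag{3.15}$$

On $[0,\kappa_\pm]$ we have $g(\alpha-S_\pm)=\alpha-S_\pm+O(\tau)$, and $\kappa_\pm=O(\sqrt{\log(1/\tau)})$. Beyond $\kappa_\pm$ we have $0\le g(\alpha-S_\pm)\le w_\pm u\varphi$. Hence (3.2) and (3.6) give

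$$\Psi(P)=p\theta\,\frac{\gamma(\kappa_+)+\gamma(\kappa_-)}2+\sum_\pm\pm\int_0^{\kappa_\pm}(p\bar\Phi+e_\pm-\alpha)\,du+O(Y_++Y_-+\eta^{3/4}).$$

The range $[0,\kappa_0]$ contributes $\nu\kappa_0$ to the sum. Between the corners the one remaining integrand has modulus at most $\alpha$, so it contributes at most $W$. Now (3.11), (3.14) and (3.15) give (iii), provided that $p$ is close to 1 and $\kappa_0$ is large.

The bound on $\Psi(P)$ in (iv) follows from (iii). The two integrals on the right of (3.5) are $O(W+Y_++Y_-)$, which completes the proof of (iv). □

## 4. A linearly equivariant regression functional.

4.1. *Preliminary functionals.* We need preliminary values of the parameters which are unaffected by distant contamination.

LEMMA 4.1. *There are constants $r_0,K_0>0$ and linearly equivariant functionals $\tilde\beta,\tilde\sigma,\tilde\Sigma$ of regression, scale and design dispersion, defined for all $Q$ with $d(Q,\mathfrak M_\ell)<r_0$, with the following properties. Within distance $r_0$ of a standard model $Q_0$ they have bounded first and second Fréchet derivatives with respect to $d$. If $Q=(1-\varepsilon)Q_0+\varepsilon H$ with $\varepsilon<r_0$, and*

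$$\mu=\varepsilon H(\{|y|\le K_0\}),$$

*then:*

(i) $\|\tilde\beta\|+|\tilde\sigma-1|+\|\tilde\Sigma-I_k\|\le C\mu$;

(ii) *the influence functions of $\tilde\sigma$ and $\tilde\Sigma$ at $Q$ are bounded by $C$, vanish for $|y|>K_0$, and differ by at most $C\mu$ from functions which are even in $y$.*

PROOF. Let $\chi\ge0$ be smooth, even, not identically zero and supported in $[-1,1]$. Put $c_0=\int r^2\chi\,d\Phi/\int\chi\,d\Phi$. Let $v$ be smooth, equal to 1 on $[0,2\ell^2]$ and to 0 on $[3\ell^2,\infty)$. With $r=(y-x^Tb)/s$, consider the following equations in $(b,s,S)$:

$$\int v(x^TS^{-1}x)\,\chi(r)\,\big(xr,\ r^2-c_0,\ xx^T-S\big)\,dQ=0.\tag{4.1}$$

At a standard model $(0,1,I_k)$ is a root. The Jacobian there is block diagonal, and its blocks are the identity multiplied by

$$-\int r^2\chi\,d\Phi,\qquad-\int(r^2-c_0)^2\chi\,d\Phi,\qquad-\int\chi\,d\Phi.$$

For parameters near this root the integrand is smooth and is supported in a fixed compact set, on which $|y|\le K_0$, say. We apply (1.5) and the implicit function theorem. There is an $r_1>0$ such that, for small $r_0$ and $d(Q,Q_0)<r_0$, equation (4.1) has exactly one root within $r_1$ of $(0,1,I_k)$. This root lies within $Cd(Q,Q_0)$ of $(0,1,I_k)$ and has the stated smoothness. Near other models we define the root by equivariance.

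We must check that the root does not depend on the model used. It suffices to show that if $Q_0$ is standard and $Q_0'\in\mathfrak M_\ell$, then the parameters $(\beta',\sigma',\Sigma')$ of $Q_0'$ tend to $(0,1,I_k)$ uniformly as $d(Q_0,Q_0')\to0$. For a unit vector $u$, (1.1) gives

$$|u^T\Sigma'u-1|\le\ell^2\max(1,u^T\Sigma'u)\,d(Q_0,Q_0').$$

Hence $\Sigma'\to I_k$, and both designs lie in a fixed ball. Along any sequence of such pairs $y$ is tight, so $\sigma'$ and then $\beta'$ are bounded. Along a subsequence the two models have a common weak limit with a nonsingular design. This forces $\beta'\to0$ and $\sigma'\to1$.

For $Q=(1-\varepsilon)Q_0+\varepsilon H$, the contribution of $\varepsilon H$ to (4.1) and to its Jacobian is $O(\mu)$. This gives (i). It also shows that the Jacobian at the root is block diagonal up to $O(\mu)$. The last two components of the integrand are even in $y$ when $b=0$, and (ii) follows. □

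4.2. *Definition.* Let $\Pi_j$ be the half-open cubes of side $\tau$ whose centres $v_j\in\tau\mathbb Z^k$ satisfy $\|v_j\|\le3\ell$. For a nonsingular matrix $L$, the *cell* $\iota=(L,j)$ is the set $\{(x,y):Lx\in\Pi_j\}$. We denote its indicator by $1_\iota$ and its $Q$-mass by $m_\iota$, and put $x_\iota=L^{-1}v_j$.

If $m_\iota>0$, let $P_\iota=P_\iota(b)$ be the conditional law under $Q$, given the cell, of

$$r+\tau\xi,\qquad r=(y-x^Tb)/\tilde\sigma(Q),$$

where $\xi$ is an independent standard normal variable.

To obtain equivariance we average over $L$. Let $\omega$ be a smooth function of a symmetric matrix which vanishes unless all eigenvalues lie in $[1/2,2]$. Let $dL$ be Haar measure on the nonsingular matrices, and normalize $\omega$ so that $\int\omega(LL^T)^2\,dL=1$. By invariance,

$$\pi(dL)=\omega(L\tilde\Sigma(Q)L^T)^2\,dL$$

is a probability measure.

Finally, let $q$ be a smooth function which vanishes near 0 and satisfies $0\le q(m)\le m$, $|q'|\le C$, and $q(m)=m$ for $m\ge\tau^{k+1}$. Put

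$$U(b,Q)=\int\sum_jx_\iota\,q(m_\iota)\,\Psi(P_\iota(b))\,\pi(dL).\tag{4.2}$$

We define $T_\tau(Q)$ to be the root of $U(b,Q)=0$ in the ellipsoid

$$(b-\tilde\beta)^T\tilde\Sigma(b-\tilde\beta)\le r_2^2\tilde\sigma^2,$$

whenever there is exactly one. The constant $r_2=r_2(k,\ell)$ is chosen below. Outside this domain any equivariant functional may be used without affecting the results.

The map $x\mapsto\Gamma x$ multiplies $U$ by $\Gamma$, as is seen by substituting $L\Gamma^{-1}$ for $L$. Reflecting $P$ changes the sign of $\Psi(P)$. It follows that $T_\tau$ is linearly equivariant.

4.3. *Existence, bias and differentiability.*

THEOREM 4.1. *There are $\varepsilon_1,\tau_1>0$, depending only on $k$ and $\ell$, such that the following holds for $\tau\le\tau_1$. Let $Q_0\in\mathfrak M_\ell$ be standard, $\varepsilon\le\varepsilon_1$ and $Q\in\mathcal N_\varepsilon(Q_0)$.*

(i) *$T_\tau(Q)$ is defined and $\|T_\tau(Q)\|\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, the bound being 0 for $\varepsilon=0$.*

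(ii) *There is a $c_\tau$, depending only on $k,\ell,\tau$, such that for $d(Q,Q')<1/c_\tau$ the value $T_\tau(Q')$ is defined and*

$$\Big\|T_\tau(Q')-T_\tau(Q)-\int\mathrm{IF}(\cdot\,;T_\tau,Q)\,dQ'\Big\|\le c_\tau d(Q,Q')^2.$$

*The influence function is bounded by $c_\tau$ and has mean zero under $Q$.*

(iii) *$T_\tau$ is asymptotically normal at $Q$, and $A(T_\tau,Q)$ is the covariance matrix of the influence function. The convergence, in the bounded Lipschitz metric, is uniform in $Q$ and $Q_0$.*

PROOF. Write $Q=(1-\varepsilon)Q_0+\varepsilon H$. By Lemma 4.1, the singular values of $L$ lie in $[1/2,2]$ on the support of $\pi$. For each such $L$ the cells are disjoint and cover $\{\|x\|\le\ell\}$. Moreover $\|x_\iota\|\le6\ell$, and $\|x-x_\iota\|\le C\tau$ on the cell.

We use the notation

$$\langle h\rangle=\int\sum_jm_\iota h_\iota\,\pi(dL).$$

Call a cell *light* if $m_\iota<\tau^{k+1}$. For each $L$ the light cells have total mass $O(\tau)$. With $e_\iota=\varepsilon\int1_\iota\,dH/m_\iota$ we have

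$$\langle1\rangle\le1,\qquad\langle e\rangle\le\varepsilon,\qquad\langle x_\iota x_\iota^T\rangle=I_k+O(\varepsilon+\tau).\tag{4.3}$$

Each $P_\iota(b)$ has the form $(1-e_\iota)F_\iota+e_\iota H_\iota$ required in Theorem 3.1, with

$$\theta_\iota=-x_\iota^Tb/\tilde\sigma,\qquad\eta=C_1(\|b\|^2+\mu+\tau)\tag{4.4}$$

for a suitable $C_1=C_1(k,\ell)\ge1$. We take $K=K_0+2$. We choose $r_2$, and then $\varepsilon_1$ and $\tau_1$, so that $\eta\le\eta_0$ for $\|b\|\le2r_2$.

Let $\psi_\iota$ be the score belonging to $P_\iota$. Differentiating (4.2) and using $0\le\psi_\iota'\le1$, we obtain

$$M:=-\frac{\partial U}{\partial b}=\frac1{\tilde\sigma}\Big\langle x_\iota x_\iota^T\int\psi_\iota'\,dP_\iota\Big\rangle+O(\tau).\tag{4.5}$$

The cells with $e_\iota>e_0$ have mass at most $\varepsilon/e_0$. In the others $\int\psi_\iota'\,dP_\iota\ge1/2$, by Theorem 3.1(v). Hence $u^TMu\ge\|u\|^2/4$ throughout the ball $\|b\|\le2r_2$.

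At $b=0$ each $F_\iota$ is symmetric, so (3.3) and (4.3) give

$$\|U(0,Q)\|\le C\int_0^\infty\min(\varepsilon,\alpha)\,du\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$

Thus $b^TU(b,Q)<0$ on the boundary of the ball, and Brouwer's theorem gives a root. By the bound on $M$ it is unique in the ball, and its norm is at most $4\|U(0,Q)\|$. For small $\varepsilon_1$ the ellipsoid lies in the ball and contains the root in its interior. This proves (i).

For fixed $\tau$, the function $U$ depends on $Q$ through $\tilde\sigma$, $\tilde\Sigma$ and the linear statistics

$$m_\iota\qquad\text{and}\qquad\int1_\iota\,\bar\Phi\big((u\mp r)/\tau\big)\,dQ.$$

Here $L$ and $u$ range over compact sets, since the integrand of (3.2) vanishes where $\alpha\le\tau$. By (1.5), these statistics and their derivatives with respect to $b$ and $\tilde\sigma$ are uniformly Lipschitz in $d$.

They enter (4.2) through smooth functions, the factor $q$ removing the singularity at $m_\iota=0$. So $U$ has bounded first and second derivatives in $(b,Q)$, with bounds depending only on $k,\ell,\tau$. The implicit function theorem and the bound on $M$ now give (ii).

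Part (iii) follows from (ii), (1.4) and the central limit theorem for uniformly bounded summands. □

## 5. The minimax theorem.

5.1. *The influence function.* We keep the notation of the last proof and evaluate everything at $b=T_\tau(Q)$. Write $\Psi_\iota=\Psi(P_\iota)$ and $\bar\psi_\iota(r)=\mathbb E\psi_\iota(r+\tau\xi)$. Differentiation of (4.2) shows that the influence function is, up to an additive constant, $M^{-1}(V+Z)$, where

$$V=\int\sum_jx_\iota1_\iota\Big\{\frac{q(m_\iota)}{m_\iota}\Big(\bar\psi_\iota(r)-\int\psi_\iota\,dP_\iota\Big)+q'(m_\iota)\Psi_\iota\Big\}\,\pi(dL),$$

$$Z=\frac{\partial U}{\partial\tilde\sigma}\,\mathrm{IF}(\cdot\,;\tilde\sigma,Q)+\frac{\partial U}{\partial\tilde\Sigma}\,\mathrm{IF}(\cdot\,;\tilde\Sigma,Q).$$

Put

$$\Omega=\int(V+Z)(V+Z)^T\,dQ,\qquad N=M+M^T-\Omega.$$

If $N$ is positive definite, then $MN^{-1}M^T-\Omega=(M-N)N^{-1}(M-N)^T\ge0$. Consequently

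$$A(T_\tau,Q)\le M^{-1}\Omega M^{-T}\le N^{-1}.\tag{5.1}$$

It remains to bound $N$ from below.

LEMMA 5.1. *There is an $a_0=a_0(k,\ell)>0$ such that, if $\varepsilon_1$ and $\tau_1$ are small enough in terms of $k$ and $\ell$, then for all $B\ge0$ with $\operatorname{tr}B\le a_0$,*

$$\operatorname{tr}(BN)\ge(1-\varepsilon)\int\rho\big(\sqrt{x^TBx}\big)\,dQ_d-\varepsilon-C\tau.$$

PROOF. Put $t_\iota^2=x_\iota^TBx_\iota$, which is at most $t_0^2$ if $a_0$ is small. Let $G_\iota$ be given by Theorem 3.1, and put

$$\bar G=\langle G\rangle+\varepsilon-\langle e\rangle,\qquad E=\bar G+\tau.$$

Here $\varepsilon-\langle e\rangle\ge0$ is the average mass of contamination outside all the cells.

We first show that

$$\eta\le CE.\tag{5.2}$$

A point of a cell with $|y|\le K_0$ has $|r|\le K_0+1$. For such a point $|r+\tau\xi|\le K$ with probability at least $1/2$. Theorem 3.1(ii) therefore gives

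$$\mu\le2\langle e_\iota H_\iota([-K,K])\rangle+\varepsilon-\langle e\rangle\le C(\bar G+\eta^{3/2}).$$

Theorem 3.1(iii) implies $\theta_\iota^2\le4\theta_\iota\Psi_\iota+C(G_\iota+\eta^{3/2})$. The equation $b^TU(b,Q)=0$ gives $\langle\theta\Psi\rangle=O(\tau)$. By (4.3) it follows that $\|b\|^2\le C(E+\eta^{3/2})$. Hence $\eta\le C(E+\eta^{3/2})$, by (4.4). Since $\eta$ is small by Theorem 4.1(i), this proves (5.2).

Theorem 3.1(iv) now gives

$$\Big\langle\Psi_\iota^2+\Big(\int\psi_\iota\,dP_\iota\Big)^2+\Big(\int r\psi_\iota'\,dP_\iota\Big)^2\Big\rangle\le CE.\tag{5.3}$$

Next we bound $Z$. We have

$$\tilde\sigma\,\frac{\partial\Psi_\iota}{\partial\tilde\sigma}=-\int r\psi_\iota'\,dP_\iota+O(\tau),$$

so $\partial U/\partial\tilde\sigma=O(E^{1/2})$. The matrix $\tilde\Sigma$ enters $U$ only through the density $\omega^2$. The derivative of this density is at most $C|\omega|$, on a set of bounded Haar measure. By the Cauchy–Schwarz inequality, $\partial U/\partial\tilde\Sigma=O(\langle\Psi^2\rangle^{1/2})=O(E^{1/2})$. Thus $\int ZZ^T\,dQ=O(E)$.

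For the cross term, let $h$ be a component of the influence function of $\tilde\sigma$ or $\tilde\Sigma$. We claim that

$$\int Vh\,dQ=O(E^{1/2}).\tag{5.4}$$

By Lemma 4.1(ii), $h$ is bounded and vanishes for $|y|>K_0$. For $|y|\le K_0$ the expression in braces in $V$ is bounded.

We may therefore discard three parts of the integral: the light cells, the cells with $e_\iota>e_0$, and the contamination with $|y|\le K_0$. Their masses are $O(\tau)$, $O(\langle G\rangle)$ and $\mu$, each of which is $O(E)$. The constants $\Psi_\iota-\int\psi_\iota\,dP_\iota$ contribute $O(E^{1/2})$, by (5.3).

In the remaining cells, Theorem 3.1(v) gives $\bar\psi_\iota(r)=y+O(\eta^{1/2})$ for $|y|\le K_0$. As $h$ is even in $y$ up to $O(\mu)$, we have $\int1_\iota\,yh\,dQ_0=O(\mu\,m_\iota)$. This proves (5.4), and hence $\int VZ^T\,dQ=O(E)$.

For each $L$ the cells are disjoint. Jensen's inequality, applied to $\pi$ and to $\xi$, gives

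$$\int V^TBV\,dQ\le\Big\langle t_\iota^2\Big(\int\psi_\iota^2\,dP_\iota+\Psi_\iota^2\Big)\Big\rangle+C\tau\operatorname{tr}B,$$

where (3.3) has been used for the light cells. Combining these bounds with (4.5), (5.3) and $|\tilde\sigma-1|\le CE$, we obtain

$$\operatorname{tr}(BN)\ge\Big\langle t_\iota^2\int(2\psi_\iota'-\psi_\iota^2)\,dP_\iota\Big\rangle-CE\operatorname{tr}B.$$

By Theorem 3.1(i) and (5.2), the right-hand side is at least

$$\langle(1-e_\iota)\rho(t_\iota)\rangle-\varepsilon+(1-C\operatorname{tr}B)\,\bar G-C\tau.$$

The first term equals $(1-\varepsilon)\int\rho(\sqrt{x^TBx})\,dQ_d+O(\tau)$. The term in $\bar G$ is nonnegative if $a_0\le1/C$. □

5.2. *The main results.*

THEOREM 5.1. *For each $k$ and $\ell$ there is an $\varepsilon_0>0$ with the following property. For every $\delta>0$ there is a $\tau>0$ such that, for all $Q_0\in\mathfrak M_\ell$, all $\varepsilon\in[0,\varepsilon_0]$ and all $Q\in\mathcal N_\varepsilon(Q_0)$,*

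$$A(T_\tau,Q)\le(1+\delta)J_B^{-1}\qquad\text{for some }B\in\mathcal B_\varepsilon.$$

PROOF. By equivariance we may suppose that $Q_0$ is standard. We may also suppose that $\sqrt\tau\le a_0\le\ell^{-2}$. Let $\mathcal S$ be the set of matrices $B\ge0$ with trace 1.

For $B\in\mathcal S$ there is a unique $\lambda(B)\ge0$ with $\lambda(B)B\in\mathcal B_\varepsilon$, and it depends continuously on $B$. Since $\int x^TBx\,dQ_d=1$ and $x^TBx\le\ell^2$, we have $Q_d(x^TBx\ge1/2)\ge1/(2\ell^2)$. By (1.2) we can therefore choose $\varepsilon_0\le\min(\varepsilon_1,1/4)$, depending only on $k$ and $\ell$, so that always $\lambda(B)\le a_0$. Write $J(B)=J_{\lambda(B)B}$. Then $J(B)\ge(1-\varepsilon)\gamma(1)I_k\ge I_k/2$.

Apply Lemma 5.1 to $\lambda B$, where $\lambda=\max(\lambda(B),\sqrt\tau)$. By (2.1) and (1.2),

$$\lambda\operatorname{tr}(BN)\ge\lambda\operatorname{tr}(BJ_{\lambda B})+2(1-\varepsilon)\int R(\kappa_{\lambda B})\,dQ_d-\varepsilon-C\tau\ge\lambda\operatorname{tr}(BJ_{\lambda B})-C\tau.$$

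If $\lambda\ne\lambda(B)$, then

$$J_{\lambda B}\ge(1-\varepsilon)\gamma(\tau^{-1/4}/\ell)I_k\ge J(B)-C\sqrt\tau\,I_k.$$

In either case

$$f(B):=\operatorname{tr}\{B(N-J(B))\}\ge-C\sqrt\tau,\qquad B\in\mathcal S.\tag{5.5}$$

Let $B$ minimize the continuous function $f$ on $\mathcal S$. For $B'\in\mathcal S$ and $0<s<1$ put $B_s=(1-s)B+sB'$. By (2.2), $\operatorname{tr}(BJ(B))\le\operatorname{tr}(BJ(B_s))$; for $\varepsilon=0$ this is trivial, as $J$ is then constant. Hence

$$f(B)\le f(B_s)\le(1-s)f(B)+s\operatorname{tr}\{B'(N-J(B_s))\}.$$

Subtract $(1-s)f(B)$, divide by $s$ and let $s\to0$. With (5.5) this gives $\operatorname{tr}\{B'(N-J(B))\}\ge-C\sqrt\tau$ for every $B'\in\mathcal S$. Therefore

$$N\ge J(B)-C\sqrt\tau\,I_k\ge(1-2C\sqrt\tau)J(B).$$

For $\tau$ small in terms of $k$, $\ell$ and $\delta$, the theorem follows from (5.1). □

THEOREM 5.2. *Let $Q_0\in\mathfrak M_\ell$, let $0\le\varepsilon\le\varepsilon_0(k,\ell)$ and let $\Lambda$ be a criterion. Then*

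$$\inf_T\ \sup_{Q\in\mathcal N_\varepsilon(Q_0)}\Lambda(A(T,Q))=\sup_{B\in\mathcal B_\varepsilon}\Lambda(J_B^{-1}),$$

*where $T$ ranges over the regression equivariant functionals which are asymptotically normal at each point of $\mathcal N_\varepsilon(Q_0)$. For each $\delta>0$, the linearly equivariant functional $T_\tau$ of Theorem 5.1 comes within a factor $1+\delta$ of this value simultaneously for all such $Q_0$, $\varepsilon$ and $\Lambda$.*

PROOF. Each $Q_B$ lies in the neighbourhood, so Theorem 2.1 and the monotonicity of $\Lambda$ give the lower bound. Theorem 5.1 gives the last statement. As $\varepsilon_0$ does not depend on $\delta$, we may let $\delta\to0$ to obtain equality. □

5.3. *The restrictions.* The choice $\delta=0$ is incompatible with a bounded influence function. Indeed, at a standard model, regression equivariance and Fréchet differentiability imply $\int\mathrm{IF}\cdot(xy)^T\,dQ_0=I_k$. For $\varepsilon=0$ the bound with $\delta=0$ would read $A(T,Q_0)\le I_k$. This forces $\mathrm{IF}=xy$ almost everywhere, which is unbounded.

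The constant $\varepsilon_0$ must depend on $\ell$. Let $k=1$, let $Q_d$ have mass $\ell^{-2}$ at 1 and the remainder at 0, and take $\beta=0$, $\sigma=1$ and $\varepsilon=1/(1+\ell^2)$. Let $H_b$ be the law of $(1,y)$ with $y$ distributed as $\mathfrak N(b,1)$. For every $b$, the distribution $(1-\varepsilon)Q_0+\varepsilon H_b$ lies in the neighbourhoods of the models with slopes 0 and $b$. Every regression equivariant functional is therefore unbounded on $\mathcal N_\varepsilon(Q_0)$. As the neighbourhood is convex, no such functional can satisfy Theorem 4.1(ii) there.
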